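# Log-linear variance models with lagged responses: nonstationarity and a log-star law

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the heteroscedastic autoregression in which the mean and the log variance are linear in lagged responses. Theory for the log-linear variance model treats the covariates as exogenous, although the model is also fitted to time series. We show that, for Gaussian and many other errors, a stable autoregression of any order has no stationary solution once lags enter both the mean and the variance. For almost every parameter value, the process is null recurrent if the impulse response of the log variance keeps one sign, and transient otherwise. When the sign is strict and the errors are symmetric, return times have tails of order $2^{-\log^* n}$, and the $n$th observation is a tower of exponentials with geometrically distributed height. In that regime both parameters can be estimated with error below $\exp(-n^K)$ for every $K$, yet the residual-based procedure HIPPO is inconsistent.

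## 1 Introduction

Regression with a log-linear variance function is a standard way to describe non-constant noise (Harvey, 1976). It needs no positivity constraints, and the variance parameter can be fitted to residuals by convex optimization. Kolar and Sharpnack (2012) built on this to propose HIPPO, a penalized pseudolikelihood procedure that estimates the mean, then the variance, and then the mean again.

Their theory assumes covariates that are independent of the errors. Their application, however, is a heteroscedastic AR(1) model for GDP growth, and a similar specification appears in Adrian, Boyarchenko and Giannone (2019). If a lagged response is among the covariates, each error affects later variances through an exponential. It is natural to ask what process such a model defines, and whether its variance can still be estimated from residuals. To our knowledge, neither question has been studied.

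The mechanism is visible in $y_t=\beta y_{t-1}+e^{y_{t-1}}\epsilon_t$ with $0<\beta<1$ and symmetric errors. Once $y_t$ is large, $k$ consecutive positive errors produce a tower of $k$ exponentials, and they have probability $2^{-k}$. The first negative error then switches the noise off, and the process decays geometrically from an enormous value. The chance that an excursion outlasts $n$ should therefore depend only on how many logarithms it takes to reduce $n$ to a constant.

This paper makes three contributions. First, we prove nonstationarity for every order and give a necessary and sufficient condition for recurrence outside a null set of parameters. Second, we find the exact order of the return-time tail and a limit law for the size of $y_n$. Finally, we show that HIPPO fails even though its mean estimate is extremely accurate and its variance step would succeed with the true mean.

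### 1.1 Problem Setup and Notation

Let $x_t=(y_t,\dots,y_{t-p+1})'$ with $p$ fixed, and consider
$$y_t=a_t+x_{t-1}'\beta+\eta_t,\qquad \eta_t=\sigma_t\epsilon_t,\qquad \sigma_t=e^{h_t},\qquad h_t=b_t+x_{t-1}'\theta,\qquad t\ge1. \tag{1}$$
The inputs $a_t$ and $b_t$ collect intercepts and the effects of any exogenous covariates. Let $A$ be the companion matrix with first row $\beta'$, let $\rho$ be its spectral radius, and let $e_1$ be the first basis vector. The impulse response of $h_t$ to the shocks $\eta_t$ is
$$u_k=\theta'A^{k-1}e_1,\qquad \sum_{k\ge1}u_kz^k=\frac{\sum_j\theta_jz^j}{1-\sum_j\beta_jz^j}. \tag{2}$$

We write $\exp^{(k)}$ and $\log^{(k)}$ for $k$-fold iterates, and $\log^*n=\min\{k\ge0:\exp^{(k)}(1)\ge n\}$. The Euclidean norm is $\|\cdot\|$, and $\asymp$ denotes equality up to positive constant factors.

### 1.2 Related Work

Sharp stability results for AR-ARCH models concern volatilities that grow linearly in the state (Borkovec and Klüppelberg, 2001; Cline and Pu, 2004). Guégan and Diebolt (1994) treat power growth, and Meitz and Saikkonen (2022) obtain polynomial ergodicity. None of these covers (1). The EGARCH and log-GARCH models avoid exponential feedback by driving the log variance with standardized errors or with logarithms of squared shocks (Nelson, 1991; Francq, Wintenberger and Zakoïan, 2013).

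The closest recursion we know is the EGARCH filtering error studied by Sorokin (2011), whose density condition we borrow. There an exponential of the state is multiplied by noise of a single sign. This prevents repeated exponentiation, and a stationary law exists. Our nonstationarity argument is related to the necessity of a logarithmic moment for ARMA equations with i.i.d. noise (Brockwell and Lindner, 2010). The drift and last-exit arguments are standard (Meyn and Tweedie, 2009).

On the statistical side, Sharpnack and Kolar (2014) show that an estimated mean is as good as the true one for fitting the variance, assuming in particular that the variances and their reciprocals are subpolynomial in $n$. Nonstationarity alone need not be harmful, since quasi-likelihood remains asymptotically normal for explosive ARCH (Jensen and Rahbek, 2004).

## 2 Methodology

For estimation we take $a_t=b_t=0$ and observe $x_0,y_1,\dots,y_n$. The mean step of HIPPO finds a local minimizer $\hat\beta$ of
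$$\sum_{t\le n}\omega_t(y_t-x_{t-1}'b)^2+2n\sum_j\mathrm{pen}_{\lambda_S}(|b_j|), \tag{3}$$
initially with $\omega_t=1$. With residuals $\hat\eta_t=y_t-x_{t-1}'\hat\beta$, the variance step finds a local minimizer $\hat\theta$ of
$$Q(\vartheta)=\sum_{t\le n}\Big[2x_{t-1}'\vartheta+\hat\eta_t^2e^{-2x_{t-1}'\vartheta}\Big]+4n\sum_j\mathrm{pen}_{\lambda_T}(2|\vartheta_j|). \tag{4}$$
The two steps form one round. Later rounds use $\omega_t=\hat\sigma_t^{-1}$ or $\hat\sigma_t^{-2}$, where $\hat\sigma_t=\exp(x_{t-1}'\hat\theta)$.

We allow any nondecreasing, $\lambda$-Lipschitz penalty with $\mathrm{pen}_\lambda(0)=0$, and any data-dependent $\lambda_S,\lambda_T\in[0,n]$. This includes SCAD, the $\ell_1$ penalty of Daye, Chen and Li (2012), and no penalty.

As a benchmark, define the *interpolation estimator* as follows. Let $\hat\nu$ be the first $t$ with $|y_t|\ge\max_{s\le n}|y_s|^{1/2}$, and solve the two $p\times p$ systems
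$$x_{t-1}'\tilde\beta=y_t\quad(\hat\nu<t\le\hat\nu+p),\qquad x_{t-1}'\tilde\theta=\log|y_t-x_{t-1}'\tilde\beta|\quad(n-p<t\le n).$$
If this is not well defined, set the estimates to zero.

## 3 Theoretical Properties

We use the following assumptions. Proofs are in the Appendix.

*Assumption 1.* The errors are i.i.d. and independent of $(x_0,(a_t),(b_t))$. They have mean 0, variance 1 and an everywhere positive density $f$ with $\sup_v(1+|v|)f(v)<\infty$.

*Assumption 2.* We have $\beta\ne0$, $\theta\neq0$ and $\rho<1$. The inputs $a_t,b_t$ are bounded by a constant.

*Assumption 3.* The eigenvalues of $A$ with modulus $\rho$ are simple. They consist of one real number $\mu$, or of one pair $\mu,\bar\mu$ with $\arg(\mu)/\pi$ irrational. Moreover, $\sum_j\theta_j\mu^{-j}\ne0$.

*Assumption 4.* The $u_k$, $k\ge1$, are all positive or all negative.

Given Assumption 2, Assumption 3 is automatic for $p=1$ and excludes only a Lebesgue null set in general. Assumptions 3 and 4 both hold if all $\beta_j,\theta_j\ge0$ and $\beta_1,\theta_1>0$.

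**Theorem 1.** *Suppose Assumptions 1–2 hold. For every $R$ there is a constant $C$ such that, for all $x_0$ and $n\ge1$,*
$$\sum_{t=0}^n\mathbb P(\|x_t\|\le R)\le C^{1+\log^*n}.$$
*In particular, no initial distribution makes $(y_t)$ stationary, or even bounded in probability.*

No smallness condition on $\beta$ or $\theta$ restores stationarity. The next result determines whether the process returns at all.

**Theorem 2.** *Suppose Assumptions 1–3 hold.*

*(i) If $(u_k)$ takes both positive and negative values, then $\|x_t\|\to\infty$ almost surely.*

*(ii) Otherwise, there is a constant $R_0$ such that almost surely $\|x_t\|\le R_0$ infinitely often.*

The criterion does not involve the error law, the inputs or the scale of $\theta$. In case (ii), Theorem 1 shows that the recurrence is null. We now quantify it.

**Theorem 3.** *Suppose Assumptions 1–4 hold, and let $q=\mathbb P(\theta_1\epsilon_1>0)$.*

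*(i) Let $R\ge R_0$, $\|x_0\|\le R$ and $\tau=\min\{t\ge1:\|x_t\|\le R\}$. Then*
$$\mathbb P(\tau>n)\asymp q^{\log^*n},\qquad \sum_{t=0}^n\mathbb P(\|x_t\|\le R)\asymp q^{-\log^*n}.$$

*(ii) For every $x_0$, we have $\sigma_n\to0$ in probability, and for each $k\ge1$,*
$$\mathbb P\big(\exp^{(k)}(n)<|y_n|<\exp^{(k+1)}(n)\big)\longrightarrow(1-q)q^{k-1}.$$

Thus the form of the bound in Theorem 1 is optimal. For symmetric errors $q=1/2$, so neither the order in (i) nor the limit in (ii) depends on the parameters.

**Theorem 4.** *Suppose Assumptions 1–4 hold with $a_t=b_t=0$. There is $r_0>0$ such that, for every fixed $K>0$, the following hold with probability tending to one.*

*(i) Every first-round mean estimate satisfies $\|\hat\beta-\beta\|\le e^{-n^K}$.*

*(ii) With the true shocks $\eta_t$ in place of $\hat\eta_t$, (4) has a global minimizer, and every such minimizer is within $e^{-n^K}$ of $\theta$.*

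*(iii) With the first-round residuals, (4) has no local minimizer within $r_0$ of $\theta$.*

*(iv) If $p=1$, every variance estimate in the first $n^K$ rounds satisfies $|\hat\theta|\le e^{-n^K}$.*

*(v) If $\beta_p\ne0$, then $\|\tilde\beta-\beta\|+\|\tilde\theta-\theta\|\le e^{-n^K}$.*

The oracle property asserts that a good local minimizer exists, so (iii) rules it out. The cause is a single shock, of size $N$ say, that dominates the sample. Least squares has error at least of order $1/N$, which leaves a residual of size at least one just after that shock. The true noise at that time is $e^{-cN}$.

## 4 Examples

### 4.1 Example 1

Let $y_t=\beta y_{t-1}+e^{\theta y_{t-1}}\epsilon_t$, with standard normal errors and $\theta\ne0$. Here $u_k=\theta\beta^{k-1}$.

| Mean parameter | Behavior |
|---|---|
| $-1<\beta<0$ | transient |
| $\beta=0$ | stationary solution exists |
| $0<\beta<1$ | null recurrent, with $\mathbb P(\tau>n)\asymp2^{-\log^*n}$ |

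The middle row follows from Doeblin's condition, since $\theta\epsilon_1\le0$ and $|\epsilon_2|\le1$ give $|y_2|\le1$ from any start. In the last row, HIPPO converges to the homoscedastic model, even after polynomially many rounds.

### 4.2 Example 2

Let $p=2$ and $\theta=(\theta_1,0)'$, and suppose Assumptions 1–3 hold. If $\mu_1,\mu_2$ are the eigenvalues of $A$, then $u_k=\theta_1(\mu_1^k-\mu_2^k)/(\mu_1-\mu_2)$. The process is recurrent exactly when $\beta_1>0$ and $\beta_1^2+4\beta_2>0$. A damped cycle in the mean makes it transient.

## 5 Discussion

A log-linear variance function behaves very differently once lagged responses enter it. The effect may take long to appear. In Example 1, $|\theta y_t|\le1$ persists as long as $|\theta\epsilon_t|\le(1-|\beta|)/e$, which for small $\theta$ typically lasts $\exp(c/\theta^2)$ steps. Our results therefore concern the model and its asymptotic justification. They do not contradict the theory for exogenous covariates or any particular short-sample fit.

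We have not classified the parameters excluded by Assumption 3. The exact return-time tail when some $u_k$ vanish, and estimation in the transient case, also remain open.

## 6 Appendix

### 6.1 Conventions and Technical Results

We condition on $x_0$ and the inputs. Write $\mathbb P_t,\mathbb E_t$ for conditioning on $\mathcal F_t=\sigma(\epsilon_1,\dots,\epsilon_t)$. Constants $c,C>0$ may change from line to line. They depend on the inputs only through their bound, so all estimates are uniform in the starting time.

Subtracting the bounded solution of $\bar x_t=A\bar x_{t-1}+a_te_1$, $\bar x_0=0$, reduces the model to $a_t=0$ and $|b_t|\le B$. Let $d=\min\{j:\theta_j\ne0\}$, so that $u_k=0$ for $k<d$ and $u_d=\theta_d$. Changing the signs of $y,\theta,\epsilon$ if necessary, we assume $u_d>0$.

Choose a norm $|\cdot|$ on $\mathbb R^p$ with $|e_1|=1$ and $|Ax|\le\bar\rho|x|$ for some $\bar\rho<1$. Under Assumption 3 we can and do take $\bar\rho=\rho$. Put $V_t=1+|x_t|$. Then $V_t\le V_{t-1}+|\eta_t|$, $|h_{t+1}|\le CV_t$, and
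$$h_{t+k}=b_{t+k}+\theta'A^kx_{t-1}+\sum_{j=0}^{k-1}u_{k-j}\eta_{t+j}. \tag{5}$$

Call a time $t$ *$L$-dominant* if $|\eta_t|\ge LV_{t-1}$. Call it *active* if $\sigma_t\ge\delta V_{t-1}$, where $\delta\le(1-\bar\rho)/4$ is fixed so small that $|x_{t-1}|\le1$ implies that $t$ is active. Activity is determined by $\mathcal F_{t-1}$. At an inactive time $|x_{t-1}|\ge V_{t-1}/2$, so
$$\mathbb E_{t-1}V_t\le1+\bar\rho|x_{t-1}|+\delta V_{t-1}\le(1-\delta)V_{t-1}. \tag{6}$$
Since $V_t\ge1$, there are almost surely infinitely many active times.

A *$w$-swell* from a stopping time $s$ is the event that $V_t>wV_s$ for some $t>s$ preceding the next active time. By (6) and the supermartingale maximal inequality, it has conditional probability at most $1/w$.

**Lemma 1.** *For $\alpha\in\mathbb C$ and $\sigma\in\mathbb R$, we have $\mathbb E|\alpha+\sigma\epsilon_1|^{-1/2}\le C\max(|\alpha|,|\sigma|)^{-1/2}$.*

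*Proof.* Let $m=\max(|\alpha|,|\sigma|)$. The cases $\sigma=0$ and $|\mathrm{Im}\,\alpha|\ge m/2$ are immediate. Otherwise, replacing $\alpha$ by its real part increases the expectation and changes $m$ by a factor of at most 2. For real $\alpha$, the density of $\alpha+\sigma\epsilon_1$ at $v$ is at most
$$C/(|\sigma|+|v-\alpha|). \tag{7}$$
This is at most $2C/m$ for $|v|\le m/2$. Integrating over that interval and its complement gives the bound. ∎

Since $\beta\ne0$, $A$ has an eigenvalue $\mu\neq0$. The vectors $e_1,Ae_1,\dots,A^{p-1}e_1$ form a basis, so a corresponding left eigenvector $v$ can be scaled to have $v'e_1=1$. Then $\zeta_t=v'x_t$ satisfies $\zeta_t=\mu\zeta_{t-1}+\eta_t$. Repeated use of Lemma 1 gives
$$\mathbb E_t|\zeta_{t+j}|^{-1/2}\le C^j|\zeta_t|^{-1/2},\qquad \mathbb E_{t-1}|\zeta_{t+j}|^{-1/2}\le C^{j+1}\sigma_t^{-1/2}. \tag{8}$$

**Lemma 2 (climb).** *Fix $\delta'>0$ and a sufficiently large $L$. There is $c>0$ with the following property. If $\sigma_t\ge\delta'V_{t-1}$, then for every $k$, with $\mathbb P_{t-1}$-probability at least $c^{k+1}$, the times $t,t+d,\dots,t+kd$ are $L$-dominant and*
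$$\eta_{t+id}\ge\sigma_{t+id}\ge\exp^{(i)}(1),\qquad1\le i\le k.$$

*Proof.* Require $\epsilon_t\ge L/\delta'$, $\epsilon_{t+id}\ge1$ for $1\le i\le k$, and $|\epsilon_s|\le1$ at the times in between. This has probability at least $c^{k+1}$.

Suppose $N=\eta_s\ge LV_{s-1}$ at $s=t+id$, $i<k$. By (5), $h_{s+j}\le CN/L$ for $0<j<d$, and $h_{s+d}\ge u_dN/2$. Hence
$$V_{s+d-1}\le2N+de^{CN/L},\qquad\eta_{s+d}\ge\sigma_{s+d}\ge e^{u_dN/2}.$$
Since $N\ge L$ is large, $s+d$ is again $L$-dominant. The numbers $r_i=u_d\eta_{t+id}/4$ satisfy $r_{i+1}\ge(u_d/4)e^{2r_i}\ge e^{r_i}$ and $\sigma_{t+(i+1)d}\ge e^{r_i}$, which proves the bound. ∎

**Lemma 3 (descent).** *Suppose Assumption 3 holds, and fix $\kappa>0$. There is $w_0\ge2$ such that the following holds for all $w\ge w_0$. Let $s$ be a stopping time and $Z>0$ be $\mathcal F_s$-measurable, with*
$$|x_s|\le Z,\qquad\theta'A^kx_s\le-\kappa\rho^kZ\quad\text{for all }k\ge0.$$
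*Put $Z_k=\rho^{k-1}Z$ and $k_*=\min\{k\ge0:\rho^kZ\le w\}$. With $\mathbb P_s$-probability at least $1-1/w$, we have $V_{s+k_*}\le2w$, and each time $s+k$ with $1\le k\le k_*$ is inactive and satisfies $h_{s+k}\le-\kappa Z_k/2$ and $|\eta_{s+k}|\le1$.*

*Proof.* By Chebyshev's inequality, $|\epsilon_{s+k}|\le Z_k$ for all $1\le k\le k_*$, except with probability $w^{-2}/(1-\rho^2)\le1/w$. On this event, induction using (5) gives
$$h_{s+k}\le B+\sum_j|u_j|-\kappa Z_k\le-\kappa Z_k/2,\qquad|\eta_{s+k}|\le Z_ke^{-\kappa Z_k/2}\le1.$$
In particular $\sigma_{s+k}<\delta$. Finally, $V_{s+k_*}\le1+w+(1-\rho)^{-1}\le2w$. ∎

We call this event a *descent to level $w$*.

### 6.2 Proof of Theorem 1

Fix $R$. If $|x_{t-1}|\le R$, then Lemma 2 applies with some $\delta'(R)>0$. For large $L$, an $L$-dominant time $s$ has $|y_s|,|\zeta_s|\ge|\eta_s|/2\ge L/2$. Moreover, $y_s$ is a coordinate of $x_s,\dots,x_{s+d-1}$. We can therefore choose $L$ so that the whole climb stays outside $\{|x|\le R\}$.

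By (8) and Markov's inequality, the conditional probability of entering this ball within $n$ steps after the climb is at most $C^n\exp^{(k)}(1)^{-1/2}$. This is at most $1/2$ when $k$ exceeds $\log^*n$ by a suitable constant. Thus, on $\{|x_{t-1}|\le R\}$,
$$\mathbb P_{t-1}\big(|x_s|>R\text{ for }t\le s\le t+n\big)\ge c^{1+\log^*n}. \tag{9}$$
The events that $t$ is the last visit to the ball in $[0,n]$ are disjoint. Summing their probabilities gives $c^{1+\log^*n}\sum_{t\le n}\mathbb P(|x_t|\le R)\le1$. Boundedness in probability would make the sum grow linearly for large $R$. ∎

### 6.3 Proof of Theorem 2

Take $\mu$ as in Assumption 3. Its right eigenvector is $\xi=(\mu^{-1},\dots,\mu^{-p})'$, and its spectral projector is $\Pi=\xi v'/(v'\xi)$. Since $\theta'\xi\ne0$ and $v'e_1=1$,
$$u_k=\mathrm{Re}(\gamma\mu^k)+o(\rho^k) \tag{10}$$
for some $\gamma\ne0$, which is real when $\mu$ is real.

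**Recurrence.** Suppose all $u_k\ge0$. Then (10) forces $\mu=\rho$, and there are $k_0\ge0$ and $c_0>0$ with $u_k\ge c_0\rho^k$ for $k>k_0$.

At an active time $t$, require $\epsilon_t\le-L/\delta$ and $\epsilon_{t+j}\in[-1,0]$ for $1\le j\le2k_0$, where $L$ is a large constant. For $k_0<j\le2k_0$, (5) gives
$$h_{t+j}\le B+\rho^j(C/L-c_0)|\eta_t|\le B.$$
Put $S=\sum_{j=0}^{k_0}|\eta_{t+j}|\ge LV_{t-1}$ and $s=t+2k_0$. Then $|x_s|\le S/L+S+k_0e^B\le2S$. Dropping the nonpositive contributions of the shocks after time $t+k_0$ gives
$$\theta'A^kx_s\le\rho^{k+2k_0+1}(C/L-c_0)S,\qquad k\ge0.$$
Lemma 3 applies with $Z=2S$, $\kappa=c_0\rho^{2k_0+1}/4$ and $w=w_0$. So from every active time, the process reaches $\{V\le2w_0\}$ with conditional probability at least some $c_1>0$.

There are infinitely many active times, so Lévy's zero-one law shows that there is almost surely a visit after any given time. Choose $R_0$ so that $V_t\le2w_0$ implies $\|x_t\|\le R_0$ in the original coordinates.

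**Transience.** Suppose $u_1,\dots,u_m$ contains both signs, so that $d\le m$. A dominant shock of either sign then produces a large variance within $m$ steps, unless a shock of comparable or greater size intervenes. We first show that shocks of comparable size are unlikely.

There is $k_1\ge1$ with $u_{k+r}\ne u_k$ for all $k_1\le k\le k_1+m$ and $1\le r\le m$. Indeed, with $\phi=\arg\mu$,
$$\rho^{-k}(u_{k+r}-u_k)=\mathrm{Re}\big(\gamma(\mu^r-1)e^{ik\phi}\big)+o(1).$$
For real $\mu$, any large $k_1$ works. For nonreal $\mu$, let $k_1\to\infty$ with $k_1\phi$ converging modulo $2\pi$ to a point where none of these finitely many sinusoids vanishes.

For such $k,r$, let $D_{s,k,r}=h_{s+k+r}-h_{s+k}$. By (5), this is an $\mathcal F_{s-1}$-measurable term plus a fixed linear combination of $\eta_s,\dots,\eta_{s+k+r-1}$, in which $\eta_s$ has a nonzero coefficient. Applying Lemma 1 to the shocks from last to first gives
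$$\mathbb E_{s-1}|D_{s,k,r}|^{-1/2}\le C\sigma_s^{-1/2}. \tag{11}$$

Suppose $|x_{t_0-1}|\le R$. Fix a large $L$ and then a large integer $l$. Set
$$t_1=t_0+ld,\qquad M=2^{-k_1-m}\exp^{(l)}(1)^{1/2},\qquad M_s=M2^{(s-t_1)/m}.$$
Let $\mathcal G$ be the event that the following hold for every $s\ge t_1$:

- $1/M_s\le|\epsilon_s|\le M_s$;
- if $\sigma_s\ge M_s$, then all the $|D_{s,k,r}|$ above and $|\zeta_s|,\dots,|\zeta_{s+m}|$ are at least $M_s^{1/2}$.

By Assumption 1, (8) and (11), $\mathbb P_{t_0-1}(\mathcal G^c)\le C\sum_sM_s^{-1/4}\le CM^{-1/4}$.

Call $s\ge t_1$ a *leader* if it is $L$-dominant and $|\eta_s|\ge M_s^2$. On $\mathcal G$, a leader has $\sigma_s\ge M_s$. By Lemma 2, the probability that $\mathcal G$ holds and that $t_1+id$ is a leader for all $0\le i\le k_1+m$ is at least $c^{l+k_1+m+1}-CM^{-1/4}$. This is positive for large $l$. We work on that event.

Suppose leaders occur with gaps at most $m$ from $t_1$ up to a leader $t\ge t_1+k_1+m$. Put $N=|\eta_t|$. Some leader $s$ has $t-s\in[k_1,k_1+m]$. Since $M_{t+m}\le CM_s$, for $1\le r\le m$ we get
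$$\big|\log(|\eta_{t+r}|/N)\big|\ge M_s^{1/2}-2\log M_{t+m}\ge\log(3L).$$
Thus each $|\eta_{t+r}|$ is at most $N/(3L)$ or at least $3LN$.

They cannot all be of the first kind. If they were, choose $r\le m$ with $u_r\eta_t>0$. Then (5) gives $h_{t+r}\ge|u_r|N-CN/L\ge cN$, and so $|\eta_{t+r}|\ge e^{cN}/(2\sqrt N)>N$, a contradiction.

At the first $r$ of the second kind, $V_{t+r-1}\le3N$ and $|\eta_{t+r}|\ge3LN\ge M_{t+r}^2$. Hence $t+r$ is a leader. By induction, leaders continue forever with gaps at most $m$, and on $\mathcal G$ this gives $|\zeta_t|\to\infty$.

So at each visit to $\{|x|\le R\}$, the conditional probability that $|x_t|\to\infty$ is at least some $c(R)>0$. By Lévy's zero-one law, every ball is almost surely visited only finitely often. ∎

### 6.4 Proof of Theorem 3

Now $d=1$, and we can take $k_0=0$. For large $L$, an $L$-dominant time $t$ satisfies
$$h_{t+1}=u_1\eta_t\,(1+O(1/L)). \tag{12}$$
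If also $\eta_t<0$, then Lemma 3 applies at $s=t$ with $Z=2|\eta_t|$ and the fixed $\kappa$ above.

Throughout, $x_0$ ranges over a fixed ball. Call a function of $z$ *negligible* if it is $O(1/\log^{(j)}z)$ for some fixed $j$. It remains negligible after multiplication by $C^{\log^*z}$. Let $T_z=\min\{t\ge1:h_t\ge z\}$, and note that $T_z-1$ is a stopping time. The key step is that $h_t$ overshoots any high level by a wide margin.

**Lemma 4.** *Fix $K>1$. Outside an event of negligible probability, $T_z\le z^2$ and $h_{T_z}>z^K$.*

*Proof.* Apply Lemma 2 with $k=\log^*z+1$. It gives
$$c^{k+1}\sum_t\mathbb P(t\text{ active},\,t<T_z)\le\sum_t\mathbb P(t<T_z\le t+k)\le k.$$
So the expected number of active times before $T_z$ is at most $\Lambda=C^{\log^*z}$.

By Jensen's inequality, the conditional drift of $\log V_t$ is at most $-\delta$ at inactive times, and at most $\log(1+e^z)$ at active times before $T_z$. Since $\log V_t\ge0$, optional stopping gives $\mathbb ET_z\le Cz\Lambda$. This proves the first assertion.

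Write $\ell_j=\log^{(j)}z$ and $w=\ell_4$. Outside an event of negligible probability, the following hold.

1. There are at most $\ell_6$ active times before $T_z$.
2. Each of them has $1/w\le|\epsilon_t|\le w$ and $|h_{t+1}-\ell_2|>\sqrt{\ell_2}$.
3. Each of them that is $w$-dominant with $\eta_t<0$ is followed by a descent to level $w$.
4. There is no $w$-swell from time 0, from any of these active times, or from the end of any of these descents.

Indeed, property 1 fails with probability at most $\Lambda/\ell_6$. At an active time, $h_{t+1}=\alpha+u_1\sigma_t\epsilon_t$, where $\alpha$ is $\mathcal F_{t-1}$-measurable and $|\alpha|\le C\sigma_t$. By (7), its conditional density at $v$ is at most $C/|v|$. Hence properties 2–4 fail with probability at most $C\Lambda(1/w+\ell_2^{-1/2})$.

Call an active, $w$-dominant time $t<T_z$ a *surge*, positive or negative according to the sign of $\eta_t$. We claim:

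> If $0\le t<T_z$ and $h_{t+1}\ge\ell_2/2$, then $t$ is a positive surge.

After a positive surge, (12) gives $\sigma_{t+1}\ge e^{u_1\eta_t/2}\ge w^2V_t$. By property 2, $t+1$ is again a surge unless it equals $T_z$. Surges therefore occur in episodes. An episode consists of a possibly empty run of positive surges, a negative surge, and its descent, which ends with $V\le2w$. The last episode may be cut off by $T_z$.

Between episodes, an active time multiplies $V$ by at most $2w$, and a stretch of inactive times multiplies it by at most $w$. If $t<T_z$ lies outside all episodes or ends a descent, then
$$V_t\le(2w)^{2\ell_6+2}\le\ell_3,$$
so $h_{t+1}<\ell_2/2$. If $t$ is a negative surge or a nonfinal time of a descent, then $h_{t+1}<0$. This proves the claim.

At a positive surge, (12) and property 2 give $|h_t-\log h_{t+1}|\le2\ell_5$. Suppose $h_T\le z^K$, where $T=T_z$. By the claim, $T-1$ is a positive surge, so $h_{T-1}\in[\ell_1/2,2K\ell_1]$. Then $T-2$ is a positive surge, so $|h_{T-2}-\ell_2|\le\log(2K)+2\ell_5\le\sqrt{\ell_2}$. By the claim once more, $T-3$ is active. This contradicts property 2. ∎

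We can now describe a typical path. Fix $K\ge4$. For large real $n$, put
$$z=n^{1/K},\quad T=T_z,\quad\nu=\min\{t\ge T:\epsilon_t<0\},\quad J=\nu-T,\quad N=|\eta_\nu|,\quad n_j=\exp^{(j)}(n).$$
The variable $J$ is independent of $\mathcal F_{T-1}$, and $\mathbb P(J\ge j)=q^j$.

**Lemma 5.** *Outside an event of negligible probability:*

*(a) $\nu\le n/2$, and $n^{-2}\le|\epsilon_t|\le n$ for all $t\le n$;*

*(b) for $0\le j\le J$, we have $n_j^2\le h_{T+j}\le n_{j+1}^{1/2}$ and $\max_{t<T+j}V_t\le|\eta_{T+j}|^{1/10}$;*

*(c) $N\ge\exp(n^K/2)$, and $\nu$ is followed by a descent to level $n$ that lasts beyond time $n$.*

*Proof.* By Lemma 4 with exponent $K^2$, we may assume $T\le\sqrt n$ and $h_T>n^K$. The bounds on the errors in (a) and the bound $J\le\sqrt n$ fail with probability $O(1/n)$. This gives (a).

For $t<T$ we have $|\eta_t|\le ne^z$. Hence $V_t\le e^{2z}$ and $h_T\le Ce^{2z}\le e^{n/2}$. Also, whenever $t\le n$ and $h_t\ge n$,
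$$e^{h_t/2}\le|\eta_t|\le e^{2h_t}. \tag{13}$$
This proves (b) for $j=0$.

If (b) holds at $t=T+j<\nu$, then (12) gives $h_{t+1}\asymp\eta_t$. Therefore
$$n_{j+1}^2\le ce^{n_j^2/2}\le h_{t+1}\le Ce^{2\sqrt{n_{j+1}}}\le n_{j+2}^{1/2}.$$
Moreover, $\max_{s\le t}V_s\le Ch_{t+1}\le|\eta_{t+1}|^{1/10}$. This proves (b) by induction.

Finally, $h_\nu\ge h_T$, so (c) follows from (13) and Lemma 3. The descent has length at least $cn^K$. ∎

**Proof of (ii).** On the event of Lemma 5, $x_\nu=-N(e_1+o(1))$ and $x_n=A^{n-\nu}x_\nu+O(1)$. Since $\rho^{-k}A^k\to\Pi$ and $e_1'\Pi e_1\neq0$, we obtain $|y_n|\asymp\rho^{n-\nu}N$. By (b) and (13), $n_{J+1}<|y_n|<n_{J+2}$. The limit law follows from the distribution of $J$. The descent also gives $h_n\le-\kappa n/2$, so $\sigma_n\to0$ in probability.

**Proof of (i).** In our coordinates, the target set defining $\tau$ is uniformly bounded and contains $\{V\le2w_0\}$. Put $G(n)=\mathbb P(T_n\le\tau)$ and $\ell_*=\log^*n$.

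On the event of Lemma 5, $T_n=T$. The state stays outside the target from time $T-1$ through time $n$, because $|h_{t+1}|\ge cn$ at those times. So $G(n)$, $\mathbb P(T\le\tau)$ and $\mathbb P(\tau>n)$ differ by negligible amounts. By (9), each is at least $c^{1+\ell_*}$ for large $n$.

We compare $G(e^n)$ with $G(n)$. The event $\{T\le\tau\}$ belongs to $\mathcal F_{T-1}$ and is thus independent of $J$. On the event of Lemma 5, $J\ge1$ implies $T_{e^n}=T+1$. The case $J\ge1$ therefore contributes $qG(n)$ to $G(e^n)$, up to a negligible term.

If $J=0$, then outside an event of negligible probability $h_T<e^n$ and $T$ is a dominant time with $\eta_T<0$. These conditions are $\mathcal F_T$-measurable. Given them, we show that $h$ reaches $e^n$ before the next visit to $\{V\le2w_0\}$ with probability $O(e^{-c\ell_*})$.

Take $w=e^{\ell_*}$. With probability at least $1-1/w$, a descent to level $w$ follows. By the recurrence proof with $k_0=0$, each later active time has conditional probability at least $c_1$ of leading to $\{V\le2w_0\}$ with no further active time. So, except with probability $O(e^{-c\ell_*})$, at most $\ell_*/2$ active times occur between the end of the descent and that visit. Except with probability $O(\ell_*/w)$, they all have $|\epsilon_t|\le w$, and there is no $w$-swell from them or from the end of the descent.

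Then $V\le2w^2$ before the first of these times. Each of them, together with the inactive stretch after it, turns a bound $V\le v$ with $v\ge w$ into $V\le e^{Cv}$. Up to the visit we therefore have
$$h_t\le C\exp^{(\lfloor\ell_*/2\rfloor)}(Cw^2)<n,$$
because the middle expression has $\log^*$ at most $\ell_*/2+\log^*\ell_*+C$.

Combining the two cases and dividing by $G(n)\ge c^{1+\ell_*}$ gives
$$G(e^n)=q\,G(n)\big(1+O(e^{-c\log^*n})\big).$$
Fix a large $n_\circ$. Every $n\ge n_\circ$ equals $\exp^{(j)}(r)$ for some $r\in[n_\circ,e^{n_\circ})$ and $j=\log^*n+O(1)$. On that interval $G(r)\asymp1$, and the relative errors are summable along the iteration. Hence $G(n)\asymp q^{\log^*n}$, and the same holds for $\mathbb P(\tau>n)$.

The last-visit argument of Section 6.2 now bounds the expected number of visits by $Cq^{-\log^*n}$. Conversely, for small $c$, a union bound shows that the first $\lfloor cq^{-\log^*n}\rfloor$ excursions all have length at most $\sqrt n$ with probability at least $1/2$. For large $n$ they then all finish by time $n$. ∎

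### 6.5 Proof of Theorem 4

We work on the event of Lemma 5 with exponent $K+4$, so that $\log N\ge n^{K+4}/2$. Put $W=|x_{\nu-1}|$. Then $c\log N\le W\le N^{1/10}$, and:

- $|x_t|\le N^{1/10}$ for $t<\nu$, and $|\eta_t|\le CN^{1/10}$ for $t\le n$, $t\ne\nu$;
- $x_\nu=-N(e_1+o(1))$, and $x_{\nu+k}=A^kx_\nu+O(1)$ for $0\le k\le n-\nu$;
- $|x_{t-1}\eta_t|\le Cn$ for $\nu<t\le n$, by the bound on $h_t$ in Lemma 3.

In particular, $x_\nu/N,\dots,x_{\nu+p-1}/N$ converge to a fixed basis. Consequently $\sum_t|x_{t-1}|\le CN$, and all eigenvalues of $\Gamma=\sum_tx_{t-1}x_{t-1}'$ are of order $N^2$.

**(i)** The first-order condition for (3) gives
$$\Gamma(\hat\beta-\beta)=\sum_tx_{t-1}\eta_t+O(n^2)=-Nx_{\nu-1}+O(nN^{1/5}).$$
Therefore $\|\hat\beta-\beta\|\asymp W/N\le N^{-9/10}$.

**(ii)** Put $g_t=2x_{t-1}'(\vartheta-\theta)$. Up to a constant, the objective is $\sum_t(g_t+\epsilon_t^2e^{-g_t})$ plus the penalty. Its value at $\theta$ is at most $n^3+Cn^2$, and each summand is always at least $1+\log\epsilon_t^2\ge-4\log n$. On $\{Q\le Q(\theta)\}$, every summand is thus at most $2n^3$, which forces $|g_t|\le2n^3$. Using $t=\nu+1,\dots,\nu+p$ gives $\|\vartheta-\theta\|\le Cn^3/N$. This sublevel set is compact, so a minimizer exists.

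**(iii)** By the two-sided estimate in (i),
$$\hat\eta_\nu=-N(1+o(1)),\qquad|\hat\eta_t|\le CN^{1/10}\quad(t\ne\nu), \tag{14}$$
and some $s\in\{\nu+1,\dots,\nu+p\}$ has $|\hat\eta_s|\ge cW-1\ge1$.

Let $Q_0$ be (4) without the penalty, and now put $g_t=2x_{t-1}'\vartheta$. Since $ge^{-g}\le1$ and $\sum_t\hat\eta_t^2\le2N^2$, whenever $g_s<0$ we have
$$\vartheta'\nabla Q_0(\vartheta)=\sum_tg_t\big(1-\hat\eta_t^2e^{-g_t}\big)\ge\hat\eta_s^2|g_s|e^{|g_s|}-CN\|\vartheta\|-2N^2. \tag{15}$$
Choose $r_0$ so that $\vartheta'A^ke_1\ge c$ for $0\le k<p$ whenever $\|\vartheta-\theta\|\le r_0$. Assumption 4 makes this possible. On that ball $g_s\le-cN$, so (15) is positive. Shrinking $\vartheta$ slightly toward zero then lowers $Q_0$ and does not raise the penalty. Hence $\vartheta$ is not a local minimizer.

**(iv)** Here $\theta>0$, $y_{\nu-1}=W$, and $y_t<0$ for $\nu\le t\le n$. Suppose the weights come from an estimate $\alpha/N$ with $0\le\alpha\le\sqrt N$. The first round corresponds to $\alpha=0$.

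For $t\le\nu$, we have $\omega_t=1+o(1)$. For $t>\nu$, we have $1\le\omega_t\le e^{3\alpha}$ and
$$\omega_t|y_{t-1}\eta_t|\le n|y_{t-1}|e^{-\theta|y_{t-1}|/2}\le Cn.$$
The first-order condition for (3) now gives
$$ce^{-3\alpha}W/N\le|\hat\beta-\beta|\le CW/N.$$
So (14) still holds, and $|\hat\eta_{\nu+1}|\ge cWe^{-3\alpha}-ne^{-\theta N/2}\ge e^{-3\alpha}$.

The function $Q_0$ is convex, and (14) gives $Q_0'(0)=-2WN^2(1+o(1))<0$. Thus $Q$ has no negative local minimizer. For $\vartheta=\alpha'/N$ with $\alpha'\ge6\alpha+3\log N$, the bound (15) with $s=\nu+1$ is at least
$$\alpha'e^{\alpha'-6\alpha}-C\alpha'-2N^2>0.$$
Every local minimizer therefore has $0\le\alpha'\le6\alpha+3\log N$. By induction, round $k$ gives $N\hat\theta\le6^k\log N$, which stays below $\sqrt N$ for $k\le n^K$. Hence $|\hat\theta|\le N^{-1/2}$.

**(v)** Since $\max_t|y_t|\asymp N$, we have $\hat\nu=\nu$. The shocks at times $\nu+1,\dots,\nu+p$ are at most $e^{-cN}$ in size, so $\|\tilde\beta-\beta\|\le e^{-cN}$.

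For $n-p<t\le n$, we have $|x_{t-1}|=o(N)$ and hence $|\eta_t|\ge e^{-o(N)}$. The residuals at these times are therefore $\eta_t(1+o(1))$, and
$$\log|y_t-x_{t-1}'\tilde\beta|=x_{t-1}'\theta+O(\log n).$$
Finally,
$$[x_{n-p},\dots,x_{n-1}]=A^{n-p-\nu}[x_\nu,Ax_\nu,\dots,A^{p-1}x_\nu]+O(1).$$
Since $\beta_p\ne0$, $A$ is invertible, so this matrix has smallest singular value at least $c^nN$. It follows that $\|\tilde\theta-\theta\|\le C^n/N$, which proves (v). ∎
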